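# Optimal rates of convergence for Markov chains with a fixed random walk proposal and a polynomial target

Claude

*Autonomous unpublished manuscript*

We ask how fast a Markov chain can converge to a heavy-tailed distribution if it moves only by accepting increments proposed from one fixed, but arbitrary, distribution. The target density on $\mathbb R^d$ is assumed to lie between two positive multiples of $(1+|x|)^{-d-r}$, $r>0$, and auxiliary variables are allowed. For concave $R$ growing faster than $\log n$ and more slowly than $n$, some reversible chain of this kind converges in total variation at rate $e^{-R(n)}$ if and only if $\sum R(n)^2/n^2<\infty$. In that case a symmetric random walk Metropolis algorithm does so. The same test holds for non-reversible chains with radially non-increasing proposal densities. When neither reversibility nor monotonicity is required the answer changes: the rate $\exp(-n^\theta)$, attainable in those two classes exactly for $\theta<1/2$, becomes attainable exactly for $\theta<2/3$. The faster chains use a countable auxiliary variable, and for general $R$ our necessary and sufficient conditions in this last class differ by a logarithmic factor.

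*Keywords:* heavy tails; Markov chains; Metropolis algorithms; non-reversibility; stretched exponential rates

## 1. Introduction

Consider a Markov chain $\mathbf W=(W_0,W_1,\ldots)$ whose state $W_n=(X_n,M_n)$ consists of a position $X_n\in\mathbb R^d$ and an auxiliary variable $M_n$, which may be absent. The state space $E$ is a Borel subset of the product of $\mathbb R^d$ and a Polish space. All chains are $\psi$-irreducible and aperiodic in the sense of Meyn and Tweedie (1993), with transition kernel $P$ and invariant probability measure $\Pi$. The distribution $\pi$ of the position under $\Pi$ is the *target*. Our standing assumption is that it has a density satisfying

$$c_1(1+|x|)^{-d-r}\leqslant \pi(x)\leqslant c_2(1+|x|)^{-d-r}\qquad(x\in\mathbb R^d)\tag{1}$$

for some $r,c_1,c_2>0$. Multivariate Student densities are examples, but no symmetry or smoothness is needed.

We say that $\mathbf W$ is *driven by* a finite measure $Q$ on $\mathbb R^d$ if

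$$\mathsf P_w(X_1-X_0\in A)\leqslant Q(A)\qquad(w\in E,\ A\subset\mathbb R^d\setminus\{0\}\text{ Borel}).\tag{2}$$

For a probability measure $Q$ this means that the position can be updated by proposing an increment from $Q$ and then accepting or rejecting it, by any rule. Allowing larger total mass brings in algorithms that choose among several proposals. We call $Q$ *unimodal* if it has a density that is a non-increasing function of $|z|$.

A *rate function* is a concave, non-decreasing $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$, $R(t)/\log t\to\infty$ and $R(t)/t\to0$. The chain *converges at rate* $e^{-R}$ if

$$\|P^n(w,\cdot)-\Pi\|=O(e^{-R(n)})\qquad\text{for $\Pi$-almost all }w,\tag{3}$$

where $\|\cdot\|$ is the total variation norm and the implied constant may depend on $w$.

Jarner and Tweedie (2003), extending Mengersen and Tweedie (1996) and Jarner and Hansen (2000), proved that a chain on $\mathbb R^d$ with tight increments can be geometrically ergodic only if $\pi$ has an exponential moment. Under (1), therefore, no proposal makes the random walk Metropolis algorithm geometrically ergodic. Yet the proposal matters a great deal. For a power-law target on a half-line and a proposal with tail index $\eta\in(0,2]$, their Proposition 4.2 identifies the critical polynomial order as $r/\eta$, the sufficiency being due to Jarner and Roberts (2007). Every polynomial order is thus attainable with small enough $\eta$. Our question is where, between the polynomial and the geometric rates, the improvement stops.

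Later work gives general tools for bounding the rate of a given chain. These include weak Poincaré inequalities and conductance (Andrieu *et al.* 2022, 2023) and drift conditions for lower bounds (Brešar *et al.* 2025). The gain from non-reversible lifting (Chen *et al.* 1999; Diaconis *et al.* 2000) has also been studied for heavy tails. Liu *et al.* (2026) show that the guided walk with Gaussian increments doubles the polynomial order, and Gao *et al.* (2026) bound the gain from lifting a given subgeometric diffusion. We know of no earlier result that optimizes the rate in (3) over all proposals.

Section 2 reduces (3) to estimates of hitting times. In Section 3 we show that

$$\sum_{n\geqslant1}\frac{R(n)^2}{n^2}<\infty\tag{4}$$

is necessary for (3) if $\mathbf W$ is reversible and driven by any finite measure. It is also necessary if $\mathbf W$, reversible or not, is driven by a unimodal measure. Conversely, under (4) a single unimodal proposal makes the Metropolis algorithm converge at rate $e^{-R}$ for every target satisfying (1). In particular, the algorithm can converge at a stretched exponential rate to a Cauchy distribution, but never at rate $e^{-c\sqrt n}$.

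In Section 4 we assume only (1) and (2). The first of the conditions

$$\sum_{n\geqslant2}\frac{R(n)^{3/2}}{n^2\sqrt{\log n}}<\infty,\qquad\qquad\sum_{n\geqslant1}\frac{R(n)^{3/2}}{n^2}<\infty\tag{5}$$

is shown to be necessary for (3). Under the second we construct a chain, with a countable auxiliary variable, that satisfies (2) and (3). The critical stretched exponent therefore moves from $1/2$ to $2/3$. Neither exponent depends on $d$ or $r$. Section 5 lists consequences for standard algorithms.

The following heuristic explains the exponents. The mass beyond distance $2^k$ is exponentially small in $k$. To reach an error of that size at time $n$, the chain must return from distance $2^k$ within $n$ steps, except with probability exponentially small in $k$. Each indispensable kind of proposal must then have $Q$-mass of order at least $k/n$. A reversible chain needs one kind for each of $k$ scales, so $k^2/n$ must be bounded. We shall see that in general about $\sqrt k$ kinds are needed and suffice, which replaces $k^2$ by $k^{3/2}$.

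## 2. Rates of convergence and hitting times

We write $a\lesssim b$ if $a\leqslant Kb$ for a constant $K$ independent of the running variables, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c$ and $K$ may change from line to line. A rate function is subadditive and satisfies $R(\lambda t)\leqslant\lambda R(t)$ for $\lambda\geqslant1$.

A set $C$ is *small* if $P^m(w,\cdot)\geqslant\delta\nu$ for all $w\in C$, for some $m\geqslant1$, $\delta>0$ and probability measure $\nu$. Put
$$\sigma_C=\inf\{n\geqslant0:W_n\in C\},\qquad \tau_C=\inf\{n\geqslant1:W_n\in C\}.$$
By Theorem 2.1 of Tuominen and Tweedie (1994), (3) holds if $\sup_{w\in C}\mathsf E_w[\sum_{n<\tau_C}e^{R(n)}]<\infty$ for a small set $C$ with $\Pi(C)>0$. Since $n\lesssim e^{R(n)}$, it is enough that

$$\sup_{w\in C}\mathsf E_w\big[e^{2R(\tau_C)}\big]<\infty.\tag{6}$$

The necessary conditions rest on three lemmas. The first adapts an observation of Jarner and Hansen (2000).

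**Lemma 2.1.** *If $\mathbf W$ is driven by a finite measure $Q$, then the position is bounded on every small set.*

*Proof.* Let $C,m,\delta,\nu$ be as above, and choose $K$ with $\nu(|x|\leqslant K)\geqslant1/2$. From a state in $C$ with position $|x|>K$, reaching $\{|x|\leqslant K\}$ in $m$ steps requires a jump of length at least $(|x|-K)/m$. Hence $\delta/2\leqslant mQ(|z|\geqslant(|x|-K)/m)$, which bounds $|x|$. □

The second uses the classical regeneration and Banach algebra arguments of renewal theory (see Nummelin 1984; Chover *et al.* 1973).

**Lemma 2.2.** *If $\mathbf W$ converges at rate $e^{-R}$, then there are a small set $C$ and $\gamma>0$ such that $\mathsf P_\Pi(\sigma_C>n)\leqslant e^{-\gamma R(n)}$ for all large $n$.*

*Proof.* For some $K$, the set of $w$ with $\|P^n(w,\cdot)-\Pi\|\leqslant Ke^{-R(n)}$ for all $n\geqslant0$ has positive $\Pi$-measure. By Theorem 5.2.2 of Meyn and Tweedie (1993), it contains a small set $C$ of positive measure whose minorizing measure charges $C$. Restricting that measure to $C$, we have $P^m\geqslant s\otimes\nu$ with $s=\delta1_C$ and $\nu(C)=1$. Put

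$$L=P^m-s\otimes\nu,\qquad g_n=\nu L^n1,\qquad u_0=1,\qquad u_n=\nu P^{m(n-1)}s\quad(n\geqslant1).$$

Iterating $\Pi=\Pi(s)\nu+\Pi L$ gives

$$1=\Pi(s)\sum_{j<n}g_j+\Pi L^n1.\tag{7}$$

Thus $G(z)=\sum g_nz^n$ converges absolutely for $|z|\leqslant1$. The identity
$$P^{mn}=L^n+\sum_{j=1}^nP^{m(j-1)}(s\otimes\nu)L^{n-j}$$
yields $\sum_{j=0}^nu_jg_{n-j}=1$. So $VG=1$, where $V(z)=(1-z)\sum u_nz^n$.

Since $\nu(C)=1$, we have $|u_n-\Pi(s)|\lesssim e^{-R(n)}$. Hence $V(1)=\Pi(s)$, and $V$ belongs to the algebra $\mathcal A$ of power series $\sum a_nz^n$ with $\sum|a_n|e^{R(n)/2}<\infty$. The weight $e^{R(n)/2}$ is submultiplicative and its $n$th root tends to one. By the weighted form of Wiener's lemma (Gelfand *et al.* 1964), an element of $\mathcal A$ without zeros in the closed unit disc is invertible in $\mathcal A$. As $VG=1$ on that disc, $G\in\mathcal A$ and $G(1)=1/\Pi(s)$.

The kernels $L$ and $P^m$ agree from states outside $C$, so (7) gives

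$$\mathsf P_\Pi(\sigma_C>mn)\leqslant\Pi L^n1=\Pi(s)\sum_{j\geqslant n}g_j\lesssim e^{-R(n)/2}.$$

Since $R(t)\leqslant2mR(\lfloor t/m\rfloor)$ for $t\geqslant m$, we may take $\gamma=1/(5m)$. □

**Lemma 2.3.** *Let $R$, $C$ and $\gamma$ be as in Lemma 2.2. Suppose that $v_k,t_k>0$, defined for large $k$, satisfy*

$$\mathsf P_\Pi(\sigma_C>n)\geqslant e^{-v_k}\quad\text{for all }n\leqslant t_k,\qquad\qquad\sum_k\frac{v_k}{t_k}<\infty.\tag{8}$$

*If $v_k=Kk$, then (4) holds. If $v_k=Kk^2\log k$, then the first condition in (5) holds.*

*Proof.* Let $N(u)=\#\{k:v_k<u\leqslant2v_k\}$, and let Lemma 2.2 apply for $n\geqslant n_0\geqslant1$. For such $n$, the inequality $v_k<\gamma R(n)$ forces $n>t_k$. Therefore

$$\sum_{n\geqslant n_0}\frac{\gamma R(n)N(\gamma R(n))}{n^2}\leqslant\sum_k2v_k\sum_{n>t_k}\frac1{n^2}\leqslant4\sum_k\frac{v_k}{t_k}<\infty.$$

For large $u$ we have $N(u)\asymp u$ in the first case and $N(u)\asymp(u/\log u)^{1/2}$ in the second. Both claims follow, since $\gamma R(n)\leqslant n$ eventually. □

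## 3. Reversible chains and unimodal proposals

### 3.1. Necessary conditions

For a reversible chain, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\Pi)$, and let $\mathcal E(f)=\langle f,(I-P)f\rangle$. Given a set $C$, the operator $\bar Pf=1_{C^c}P(1_{C^c}f)$ is self-adjoint and preserves non-negativity, and

$$a_n:=\mathsf P_\Pi(\sigma_C>n)=\langle1_{C^c},\bar P^n1_{C^c}\rangle.\tag{9}$$

**Theorem 3.1.** *Assume that $\mathbf W$ is reversible, is driven by a finite measure $Q$, and has a target satisfying (1). If $\mathbf W$ converges at rate $e^{-R}$, then (4) holds.*

*Proof.* Take $C$ from Lemma 2.2. Regard $f_k(x)=\min\{1,(2^{-k}|x|-1)^+\}$ as a function on $E$. By Lemma 2.1 it vanishes on $C$ for large $k$, and by (1) we have $\|f_k\|_2^2\gtrsim2^{-rk}$. Reversibility and (2) give

$$\mathcal E(f_k)=\mathsf E_\Pi\big[\{(f_k(X_0)-f_k(X_1))^+\}^2\big]\leqslant\iint\{(f_k(x)-f_k(x+z))^+\}^2\,\pi(\mathrm dx)\,Q(\mathrm dz).$$

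The integrand is at most $\min\{1,4^{-k}|z|^2\}$. It vanishes unless $|x|>2^k$ and $|x+z|<2^{k+1}$, and these inequalities imply $|x|\geqslant\max\{2^k,|z|\}/3$. Consequently

$$\lambda_k:=2^{-k}+\frac{\mathcal E(f_k)}{\|f_k\|_2^2}\lesssim2^{-k}+\int\min\Big\{\Big(\frac{|z|}{2^k}\Big)^2,\Big(\frac{2^k}{|z|}\Big)^r\Big\}Q(\mathrm dz).\tag{10}$$

The sum over $k$ of the last integrand is bounded uniformly in $z$, so $\sum\lambda_k<\infty$.

For large $k$ we have $\lambda_k\leqslant1/2$ and $0\leqslant f_k\leqslant1_{C^c}$. Jensen's inequality for the spectral measure of $\bar P$ at $f_k$ then gives

$$a_n\geqslant a_{2n}\geqslant\langle f_k,\bar P^{2n}f_k\rangle\geqslant\|f_k\|_2^2(1-\lambda_k)^{2n}\gtrsim2^{-rk}e^{-4n\lambda_k}.\tag{11}$$

Thus (8) holds with $v_k=Kk$ and $t_k=k/\lambda_k$, and Lemma 2.3 applies. □

Without reversibility we cannot use (11). For unimodal $Q$ we bound instead the speed at which the chain can descend through the scales.

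**Theorem 3.2.** *Assume that $\mathbf W$ is driven by a finite unimodal measure $Q$ and has a target satisfying (1). If $\mathbf W$ converges at rate $e^{-R}$, then (4) holds.*

*Proof.* Decomposing the density into its level sets, write $Q=\int U_s\,\mu(\mathrm ds)$. Here $U_s$ is the uniform distribution on the centred ball of radius $s$, and $\mu$ is a finite non-zero measure on $(0,\infty)$. Define

$$\varphi(t)=\int\min\{s/t,t/s\}^{1/2}\mu(\mathrm ds),\qquad H(t)=\int_1^{\max\{t,1\}}\frac{\mathrm du}{u\varphi(u)}.$$

Then $\sum_{j\geqslant1}\varphi(2^j)<\infty$, and $H(t)\to\infty$ because $\varphi$ is bounded. For $0<u\leqslant t$ we have $(u/t)^{1/2}\leqslant\varphi(u)/\varphi(t)\leqslant(t/u)^{1/2}$, whence

$$H(t)-H(u)\leqslant\frac2{\varphi(t)}\big((t/u)^{1/2}-1\big).\tag{12}$$

Let $|x|=t>0$ and consider $\int((t/|x+z|)^{1/2}-1)^+U_s(\mathrm dz)$. For $s\leqslant t/2$ it is at most $(1-s/t)^{-1/2}-1\leqslant s/t$. For $s>t/2$, integrating $(t/|y|)^{1/2}$ over $|y|<t$ bounds it by $2(t/s)^d$. In both cases it is at most $2^{d+2}\min\{s/t,t/s\}^{1/2}$. By (2) and (12),

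$$\mathsf E_w\big[(H(|X_0|)-H(|X_1|))^+\big]\leqslant\kappa:=2^{d+3}\qquad(w\in E).$$

Take $C$ from Lemma 2.2. For large $k$, Lemma 2.1 shows that $H(|x|)\leqslant H(2^k)/2$ on $C$. Apply Markov's inequality to the sum of the downward increments of $H(|X_n|)$. From any state with $|x|\geqslant2^k$ this gives
$$\mathsf P_w(\sigma_C\leqslant n)\leqslant2\kappa n/H(2^k).$$
The first part of (8) therefore holds with $t_k=H(2^k)/(4\kappa)$ and $v_k=Kk$.

Finally, $H(2^k)\gtrsim\sum_{k/2<j\leqslant k}1/\varphi(2^j)$. The Cauchy–Schwarz inequality gives

$$\sum_k\frac k{t_k}\lesssim\sum_k\frac1k\sum_{k/2<j\leqslant k}\varphi(2^j)\leqslant\sum_{j\geqslant1}\varphi(2^j)<\infty,$$

and Lemma 2.3 applies. □

### 3.2. Sufficiency for the random walk Metropolis algorithm

For a symmetric probability density $q$, the random walk Metropolis algorithm proposes $y$ with density $q(y-x)$ and accepts it with probability $\min\{1,\pi(y)/\pi(x)\}$. It is reversible and driven by $q(z)\,\mathrm dz$. Let $B_j$ be the centred open ball of radius $2^j$, and $|B_j|$ its volume. We prove a Hardy-type inequality and use it as a weak Poincaré inequality, in the manner of Röckner and Wang (2001) and Andrieu *et al.* (2023).

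**Lemma 3.3.** *Assume (1). Let $q$ be a bounded symmetric probability density with*

$$q\geqslant\sum_{j\geqslant1}q_j\frac{1_{B_{j+1}}}{|B_{j+1}|},\qquad q_1\geqslant q_2\geqslant\cdots>0.\tag{13}$$

*Then the random walk Metropolis algorithm is irreducible and aperiodic, $C=B_0$ is small, and for some $c>0$,*

$$\sup_{x\in C}\mathsf P_x(\tau_C>2n+1)\lesssim2^{-rk}+e^{-cq_kn}\qquad(k,n\geqslant1).$$

*Proof.* The density of accepted moves is bounded away from zero on bounded subsets of $\mathbb R^d\times\mathbb R^d$, which gives the first assertions.

Let $f$ be bounded and vanish on $C$. Denote by $m_j$ and $s_j^2$ its mean and variance under the uniform distribution on $B_j$. Keeping only the pairs $x,y\in B_j$ in the $j$th term of (13), we find

$$\mathcal E(f)=\frac12\iint\min\{\pi(x),\pi(y)\}\,q(y-x)(f(x)-f(y))^2\,\mathrm dx\,\mathrm dy\gtrsim\sum_{j\geqslant1}q_j2^{-rj}s_j^2.$$

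Now $m_0=0$ and $|m_j-m_{j-1}|\leqslant2^{d/2}s_j$, so
$$2^{-rj/2}|m_j|\leqslant2^{d/2}\sum_{i=1}^j2^{-r(j-i)/2}\,2^{-ri/2}s_i.$$
By (1) and Young's convolution inequality,

$$\int_{B_k}f^2\,\mathrm d\pi\lesssim\sum_{j=1}^k2^{-rj}(m_j^2+s_j^2)\lesssim\sum_{j=1}^k2^{-rj}s_j^2\lesssim\frac{\mathcal E(f)}{q_k}.$$

Apply this to $f=\bar P^n1_{C^c}$, which takes values in $[0,1]$. By (9), $\|f\|_2^2=a_{2n}$ and $\langle f,Pf\rangle=a_{2n+1}\geqslant a_{2n+2}$. Hence, for some $c\in(0,1]$,
$$a_{2n}-a_{2n+2}\geqslant cq_k\big(a_{2n}-\pi(B_k^c)\big).$$
Induction gives $a_{2n}\leqslant\pi(B_k^c)+e^{-cq_kn}$. As $q$ is bounded, $P(x,\mathrm dy)\lesssim\pi(\mathrm dy)$ on $C^c$, uniformly in $x\in C$. Thus $\mathsf P_x(\tau_C>2n+1)\lesssim a_{2n}$, and the bound follows. □

**Theorem 3.4.** *Let $R$ be a rate function satisfying (4). There is a unimodal probability density $q$, depending only on $R$ and $d$, for which the random walk Metropolis algorithm converges at rate $e^{-R}$ for every target satisfying (1).*

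*Proof.* Since $R$ is non-decreasing, (4) implies $\sum_mR(2^m)^22^{-m}<\infty$. We can therefore choose positive integers $k_m$ such that
$$k_m/R(2^m)\to\infty,\qquad Z=\sum_{m\geqslant0}k_m^22^{-m}<\infty.$$
The numbers $q_j=Z^{-1}\sum_{m:\,k_m\geqslant j}k_m2^{-m}$ are positive, non-increasing and sum to one. Define $q$ by equality in (13).

Lemma 3.3 with $k=k_m$ and $n=2^m$ gives $\sup_{x\in C}\mathsf P_x(\tau_C>2^{m+1}+1)\lesssim e^{-ck_m}$. As $R(2^{m+2}+1)\leqslant5R(2^m)$,

$$\sup_{x\in C}\mathsf E_x\big[e^{2R(\tau_C)}\big]\lesssim1+\sum_me^{10R(2^m)-ck_m}.$$

This is finite because $R(2^m)=o(k_m)$ and $k_m/m\to\infty$. So (6) holds. □

**Example.** Assume (1), and let $q$ be symmetric with
$$q(z)\asymp(1+|z|)^{-d}\{\log(2+|z|)\}^{-1-\delta},\qquad\delta>0.$$
Put $\theta=1/(2+\delta)$. Lemma 3.3 applies with $q_j=cj^{-1-\delta}$. Taking $k=\lceil n^\theta\rceil$ shows that the algorithm converges at rate $\exp(-cn^\theta)$ for some $c>0$.

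On the other hand, (10) gives $\lambda_k\lesssim k^{-1-\delta}$. By (11), with the same $k$, and Lemma 2.2, every rate function satisfying (3) is $O(n^\theta)$. In particular, proposals with log-Cauchy tails ($\delta=1$) have stretched exponent exactly $1/3$.

## 4. General chains with a fixed proposal

### 4.1. A necessary condition

An arbitrary $Q$ may have arithmetic structure, so that a few long jumps combine to give a precise short one. Euclidean distance then no longer measures how hard it is to return, and we replace balls by sumsets built from $Q$. Like Jarner and Tweedie (2003), we follow only the fraction of paths that avoid an unlikely set of increments. For $S\subset\mathbb R^d$ and an integer $j\geqslant1$, write $jS=S+\cdots+S$ with $j$ terms.

**Theorem 4.1.** *Assume that $\mathbf W$ is driven by a finite measure $Q$ and has a target satisfying (1). If $\mathbf W$ converges at rate $e^{-R}$, then*

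$$\sum_{n\geqslant2}\frac{R(n)^{3/2}}{n^2\sqrt{\log n}}<\infty.$$

*Proof.* Take $C$ from Lemma 2.2, and let $S_1$ be a closed centred ball containing the positions of all states in $C$. Given $S_k$, put

$$\alpha_k=\sup_{x\in\mathbb R^d}Q\big((k^4S_k-x)\setminus S_k\big).$$

Choose $x_k$ attaining at least half of this supremum, and set
$$S_{k+1}=k^4S_k+\{-x_k,0,x_k\}.$$
The sets $S_k$ are compact, symmetric and increasing, and they contain $0$. Moreover $Q(S_{k+1}\setminus S_k)\geqslant\alpha_k/2$, so $\sum\alpha_k<\infty$.

By induction, $S_k$ is contained in
$$L_kS_1+\Big\{\sum_{i<k}b_ix_i:\ b_i\in\mathbb Z,\ |b_i|\leqslant L_k\Big\},\qquad L_k=((k-1)!)^4.$$
Hence $(k^4+1)S_k$ is covered by $(2L+1)^{k-1}$ translates of $LS_1$, where $L=2(k!)^4$. For $k\geqslant2$ its volume is thus at most $V_k=\exp(Kk^2\log k)$. It misses at least half of the centred ball of volume $2V_k$, so (1) gives

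$$\pi\big(\mathbb R^d\setminus(k^4+1)S_k\big)\gtrsim V_k^{-r/d}.\tag{14}$$

Suppose that $1\leqslant j\leqslant k^4$ and $x\notin(j+1)S_k$. If $x+z\in jS_k$, then $z\in k^4S_k-x$, and $z\notin S_k$ by the symmetry of $S_k$. By (2), the probability of moving from position $x$ into $jS_k$ is at most $\alpha_k$, whatever the auxiliary variable.

Let $k$ be so large that $\alpha_k\leqslant1/2$, let $n\leqslant k^4$, and start the chain at a position outside $(k^4+1)S_k$. With probability at least $(1-\alpha_k)^n$ we have $X_i\notin(k^4+1-i)S_k$ for $i=0,\ldots,n$, and then $\sigma_C>n$. Together with (14), this yields

$$\mathsf P_\Pi(\sigma_C>n)\gtrsim V_k^{-r/d}e^{-2n\alpha_k}\qquad(n\leqslant k^4).$$

So the first part of (8) holds with $v_k=Kk^2\log k$, for a larger $K$, and $t_k=\min\{k^4,\alpha_k^{-1}k^2\log k\}$. Since $v_k/t_k\lesssim k^{-2}\log k+\alpha_k$ is summable, Lemma 2.3 applies. □

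### 4.2. Chains approaching the bound

The sets $S_k$ involve about $k$ generators and $k$ scales. This suggests reading a number with $\rho$ digits as a vector of $\sqrt\rho$ coordinates with $\sqrt\rho$ digits each, and shrinking all the coordinates together. The next lemma does so, using the familiar estimate for random search on a quadratic function.

**Lemma 4.2.** *There is a constant $K_0$, depending only on $d$, such that for every integer $\rho\geqslant1$ the group $G_\rho=(\mathbb Z/3^\rho\mathbb Z)^d$ carries a measure $\mu_\rho$ and a Markov kernel $\Gamma_\rho$ with the following properties.*

(i) *$\mu_\rho(G_\rho)\leqslant K_0\sqrt\rho$, and $\Gamma_\rho(g,g+z)\leqslant\mu_\rho(z)$ for all $g$ and all $z\neq0$.*

(ii) *For $0<\epsilon\leqslant1$ and any initial state, the chain with kernel $(1-\epsilon)I+\epsilon\Gamma_\rho$ is at $0$ after $t$ steps with probability at least $1-\exp(K_0\rho-\epsilon t/20)$.*

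*Proof.* Let $\ell=\lceil\sqrt\rho\rceil$ and $m=d\ell$. Define a homomorphism $\chi:\mathbb Z^m=(\mathbb Z^d)^\ell\to G_\rho$ by
$$\chi(v_0,\ldots,v_{\ell-1})=\sum_i3^{i\ell}v_i.$$
As $\ell^2\geqslant\rho$, every $g$ has a preimage with all coordinates in $[0,3^\ell)$. Let $v(g)$ be a preimage of least Euclidean norm, and put

$$\Phi(g)=F(|v(g)|^2),\qquad F(u)=\min\{u,4m^2\}+16m\log(1+u).$$

Since $|v(g)|^2\leqslant m9^\ell$, we have $0\leqslant\Phi\lesssim\rho$.

Let $\zeta$ be uniform on $\{-1,1\}^m$, and let $e_1,\ldots,e_m$ be the coordinate vectors. Let $\mathcal F$ consist of the point masses at $\chi(\pm e_i)$ and the laws of $\chi(2^j\zeta)$ for the integers $j\geqslant0$ with $2^j\leqslant3^\ell$. Then $\mathcal F$ has $O(\sqrt\rho)$ members. We claim that for every $g\neq0$ there is $\nu_g\in\mathcal F$ with

$$\nu_g\{z:\Phi(g+z)\leqslant\Phi(g)-1\}\geqslant3/32.\tag{15}$$

Write $v=v(g)$. If $|v|\leqslant2m$, moving a non-zero coordinate one unit towards zero lowers $|v|^2$ by at least one. It therefore lowers $F$ by at least one, and a point mass will do.

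If $|v|>2m$, choose $a=2^j$ with $|v|/(4m)<a\leqslant|v|/(2m)$. We can do so with $1\leqslant a\leqslant3^\ell$. The symmetric variable $v\cdot\zeta$ has second moment $|v|^2$ and fourth moment at most $3|v|^4$. By the Paley–Zygmund inequality applied to its square, $v\cdot\zeta\leqslant-|v|/2$ with probability at least $3/32$. On that event,

$$|v+a\zeta|^2\leqslant|v|^2-a|v|+a^2m\leqslant\Big(1-\frac1{8m}\Big)|v|^2.$$

Thus $\log(1+|v|^2)$ decreases by at least $1/(16m)$, which proves (15).

Let $\mu_\rho$ be the sum of the members of $\mathcal F$. Under $\Gamma_\rho$ the state $0$ is absorbing. From $g\neq0$ we draw $z$ from $\nu_g$, move to $g+z$ if $\Phi(g+z)\leqslant\Phi(g)-1$, and otherwise stay. This gives (i).

For (ii), one step of the lazy chain multiplies the expectation of $e^{\Phi(g)}1_{\{g\neq0\}}$ by at most
$$1-\tfrac{3}{32}(1-e^{-1})\epsilon\leqslant e^{-\epsilon/20}.$$
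Off $0$ this function lies between $1$ and $e^{K_0\rho}$, so (ii) follows. □

It remains to make $\pi$ invariant. Applying Lemma 4.2 to all digits of the position at once would either need a separate measure for every scale, which costs too much $Q$-mass, or carry the chain to scales where $\pi$ has too little mass. We therefore apply it to blocks of digits that start short and grow slowly. A block that is cleared brings the chain inwards, where $\pi$ is larger, while failure to clear it is very unlikely. Either outcome leaves room for a longer block.

**Theorem 4.3.** *Let $\pi$ satisfy (1), and let $R$ be a rate function with $\sum R(n)^{3/2}/n^2<\infty$. Then there is a chain with target $\pi$ and a countable auxiliary variable that is driven by a probability measure with a symmetric density and converges at rate $e^{-R}$.*

*Proof. Step 1: time scales.* We first find numbers $T_J\geqslant2^J$, $J\geqslant0$, with

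$$\sum_J\frac{2^{3J/2}}{T_J}<\infty,\qquad\qquad R(T_J)=o(2^J).\tag{16}$$

As in Theorem 3.4, choose $u_m>0$ with $u_m/R(2^m)\to\infty$ and $\sum u_m^{3/2}2^{-m}<\infty$. Let $m(J)=\min\{m:u_m\geqslant2^J\}$ and $T_J=\max\{2^{m(J)},2^J\}$. The series in (16) is at most $\sum_m2^{-m}\sum_{J:\,2^J\leqslant u_m}2^{3J/2}$, which is finite. For large $J$ we have $u_{m(J)-1}<2^J$, so $R(2^{m(J)})\leqslant2R(2^{m(J)-1})=o(2^J)$. Also $R(2^J)=o(2^J)$, and (16) follows.

*Step 2: stages.* Let $D_k=[-3^k/2,3^k/2)^d$. Every $x\in\mathbb R^d$ has a unique expansion

$$x=y+\sum_{i\geqslant0}3^i\xi_i,\qquad y\in D_0,\quad\xi_i\in\{-1,0,1\}^d,$$

with finitely many non-zero *digits* $\xi_i$. We call $y$ the *remainder*. The point $x$ lies in $D_k$ exactly when $\xi_i=0$ for all $i\geqslant k$. Under the uniform distribution on $D_k$, the variables $y,\xi_0,\ldots,\xi_{k-1}$ are independent and uniform.

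A *window* is an interval $[a,b)$ of non-negative integers whose length $\rho=b-a$ is a power of two dividing $a$. The digits in the window correspond bijectively to the element $\sum_{a\leqslant i<b}3^{i-a}\xi_i$ of $G_\rho$. For a window in $[0,2^J)$, put

$$\epsilon_{J,\rho}=\frac{2^J}{T_J}\Big(\frac\rho{2^J}\Big)^{3/4}\leqslant1,\qquad t_{J,\rho}=\Big\lceil\frac{\Lambda\rho}{\epsilon_{J,\rho}}\Big\rceil\leqslant2\Lambda T_J\Big(\frac\rho{2^J}\Big)^{1/4},\tag{17}$$

where $\Lambda\geqslant1$ is a constant.

A *$J$-stage* on the window consists of $t_{J,\rho}$ steps. At each step the digits in the window are updated by the lazy kernel of Lemma 4.2 with $\epsilon=\epsilon_{J,\rho}$. The other digits are unchanged, and the remainder is redrawn uniformly and independently. The stage *succeeds* if all digits in the window vanish at its end. By Lemma 4.2(ii), we can fix $\Lambda$ so large that, for every $J$, every window and every initial position,

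$$\mathsf P(\text{the stage fails})\leqslant e^{(K_0-\Lambda/20)\rho}\leqslant3^{-r\rho/2}-3^{-r\rho}.\tag{18}$$

*Step 3: descents.* Fix an integer $N\geqslant4(d+r)/r$. For $k\geqslant1$ let $J=J(k)$ be the least integer with $2^J\geqslant k$. A *$k$-descent* starts from a point of $D_k$ and consists of $J$-stages numbered $s=0,1,\ldots$. Stage $s$ uses a window $[a_s,b_s)$ of the deterministic length

$$\rho_s=2^{\min\{\lfloor s/N\rfloor,\,J\}},$$

beginning with $[k-1,k)$. After stage $s$ we proceed as follows.

(a) If the stage succeeded and $a_s=0$, the descent ends.

(b) If it succeeded and $a_s>0$, the window is replaced by $[a_s-\rho_s,a_s)$. If it failed, the window is kept.

(c) If $\rho_{s+1}=2\rho_s$, the window from (b) is then replaced by the window of twice the length that contains it.

All windows lie in $[0,2^J)$, and $a_s$ is non-increasing in $s$. Throughout stage $s$ the position lies in $D_{b_s}$. When the descent ends, it lies in $D_0$.

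By (17), the first $NJ$ stages take $O(T_J)$ steps in total. Every later stage uses the window $[0,2^J)$, takes $O(T_J)$ steps, and ends the descent if it succeeds. So by (18) there is a constant $K$, independent of $k$, such that

$$\mathsf P\big(\text{the descent takes more than }KT_J(i+1)\text{ steps}\big)\leqslant3^{-ri2^J/2}\qquad(i=0,1,\ldots).\tag{19}$$

*Step 4: occupation densities.* Start a $k$-descent from the uniform distribution on $D_k$. Let $\omega_k$ be the density of its expected occupation measure, counting the position after each step. Put $h=\sum_{b\geqslant1}3^{-(d+r)b}1_{D_b}$, so that $h\asymp\pi$ by (1). We show that

$$\sum_{k\geqslant1}\frac{3^{-rk}}{T_{J(k)}}\,\omega_k\lesssim h.\tag{20}$$

Fix $k$. Let $O_s$ be the event that stage $s$ takes place, and let $L_s=\rho_0+\cdots+\rho_{s-1}$. Then $L_s\geqslant s$. Each length below $\rho_s$ has been used $N$ times before stage $s$, so also $L_s\geqslant N(\rho_s-1)$. On $O_{s+1}$,

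$$b_s-\rho_s\leqslant b_{s+1}\leqslant b_s-\rho_s1_{\{\text{stage }s\text{ succeeds}\}}+(\rho_{s+1}-\rho_s).$$

In particular, $|b_s-k|\leqslant L_s$ on $O_s$. By (18), the conditional expectation of $3^{-r\rho_s1_{\{\text{stage }s\text{ succeeds}\}}}$ given the past is at most $3^{-r\rho_s/2}$. Induction gives
$$\mathsf E\big[3^{r(b_s-k)};O_s\big]\leqslant3^{r\rho_s-rL_s/2},$$
and hence

$$\mathsf P(O_s,\,b_s=b)\leqslant3^{r(k-b)+r\rho_s-rL_s/2}\,1_{\{|b-k|\leqslant L_s\}}.\tag{21}$$

On the event in (21), no digit with index below $a=b-\rho_s$ has been inspected or altered up to the end of stage $s$. Conditionally on this event and on the higher digits, those digits are therefore still independent and uniform, and so is the remainder. After any step of the stage, the position thus has conditional density at most $3^{-d(b-\rho_s)}1_{D_b}$. The stage has $O(T_J)$ steps, so

$$\frac{3^{-rk}}{T_J}\,\omega_k\lesssim\sum_{b\geqslant1}3^{-(d+r)b}1_{D_b}\sum_{s\geqslant0}3^{(d+r)\rho_s-rL_s/2}\,1_{\{|b-k|\leqslant L_s\}}.$$

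By the choice of $N$, we have $(d+r)\rho_s\leqslant d+r+rL_s/4$. Each non-zero term of the inner sum is therefore $\lesssim3^{-rL_s/4}\leqslant3^{-rs/8}\,3^{-r|b-k|/8}$. Summing over $s$ and $k$ proves (20). We use Borel versions of the $\omega_k$ for which it holds everywhere.

*Step 5: the chain and its target.* Let $p_k=c_03^{-rk}/T_{J(k)}$, with $c_0$ chosen so that $\sum_{k\geqslant1}p_k=1/2$. Put

$$\omega=\tfrac121_{D_0}+\sum_{k\geqslant1}p_k\omega_k,\qquad\qquad\vartheta=\frac{K_1\pi-\omega}{c_0h}.$$

By (20), we can choose the constant $K_1$ so large that $\vartheta\geqslant1$. The function $\vartheta$ is also bounded.

The chain has three phases: *base*, *waiting* and *descending*. In the base phase the position lies in $D_0$, and the chain continues as follows.

- With probability $1/2$ it moves to a uniform point of $D_0$ and remains in the base phase.
- With probability $p_k$ it jumps to a uniform point $Y$ of $D_k$. It waits at $Y$ for $\lfloor T_{J(k)}\vartheta(Y)\rfloor$ or $\lfloor T_{J(k)}\vartheta(Y)\rfloor+1$ time points, randomized to have mean $T_{J(k)}\vartheta(Y)$. It then performs a $k$-descent, whose last step returns it to the base phase.

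The auxiliary variable records the phase, $k$, the stage number, the window, and the time left in the current wait or stage. It takes countably many values. Let $E$ consist of the pairs whose position lies in $D_0$, $D_k$ or $D_{b_s}$, according to the phase.

Let $C$ be the set of base states. It is reached almost surely from every state. The measure $P(w,\cdot)$ is the same for all $w\in C$, and $P(w,C)\geqslant1/2$ there. Thus the chain is irreducible and aperiodic, and $C$ is an atom and hence small.

From $C$, the expected occupation measure of $X_1,\ldots,X_{\tau_C}$ has density

$$\omega+\sum_{k\geqslant1}p_kT_{J(k)}\,\vartheta\,3^{-dk}1_{D_k}=\omega+c_0\vartheta h=K_1\pi.$$

In particular, the mean return time is $K_1<\infty$. The invariant distribution is the normalized expected occupation measure of an excursion from the atom (Meyn and Tweedie 1993, Section 10.2). So the target is exactly $\pi$.

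*Step 6: the rate.* Fix $A>0$. By (19) and the boundedness of $\vartheta$, there is $K\geqslant1$ such that an excursion from $C$ with a given $k$ satisfies

$$\mathsf E\big[e^{2AR(\tau_C)}\mid k\big]\leqslant\sum_{i\geqslant0}3^{-ri2^J/2}\exp\big\{2AR(KT_J(i+2))\big\}.$$

This is finite for every $k$, since $R(t)=o(t)$. Moreover $R(KT_J(i+2))\leqslant K(i+2)R(T_J)$ and $2^J<2k$, so by (16) the sum is $e^{o(k)}$ as $k\to\infty$. As $p_k\lesssim3^{-rk}$, condition (6) holds for the rate function $AR$. The chain therefore converges at rate $e^{-AR}$ for every $A>0$.

*Step 7: the proposal.* With $p_0=1/2$, an increment from the base phase has density at most $\sum_{k\geqslant0}p_k3^{-dk}1_{(-3^k,3^k)^d}$. This function has integral $2^d$. Waiting does not move the position.

In a stage, an increment is the sum of a lattice increment and an independent change of remainder. The latter has density at most $1_{(-1,1)^d}$. It therefore suffices to dominate the lattice increments of all stages by one finite measure on $\mathbb Z^d$. We give mass one to the zero increment.

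On a window $[a,a+\rho)$, a group increment $z\neq0$ produces a lattice increment $3^az'$, where $z'\equiv z\pmod{3^\rho}$ and all coordinates of $z'$ are smaller than $3^\rho$ in absolute value. There are at most $2^d$ such $z'$. By Lemma 4.2(i), the non-zero lattice increments of a $J$-stage on this window are dominated by a measure of mass $O(\epsilon_{J,\rho}\sqrt\rho)$ that depends only on $J$ and the window.

There are $2^J/\rho$ windows of length $\rho$ in $[0,2^J)$. By (17) and (16), the total mass required is at most a constant times

$$\sum_J\sum_{\rho=1,2,4,\ldots,2^J}\frac{2^J}\rho\,\epsilon_{J,\rho}\sqrt\rho=\sum_J\frac{2^{3J/2}}{T_J}\sum_{\rho=1,2,4,\ldots,2^J}\Big(\frac\rho{2^J}\Big)^{1/4}<\infty.$$

So the chain is driven by a finite measure with a density $q_0$. Enlarging $q_0$, we may assume that it is symmetric and has integral $1/\beta\geqslant1$.

The kernel $P_\beta=(1-\beta)I+\beta P$ has the same invariant distribution and is driven by the probability density $\beta q_0$. The distance $\|P^j(w,\cdot)-\Pi\|$ is non-increasing in $j$, so the Chernoff bound for the binomial distribution gives

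$$\|P_\beta^n(w,\cdot)-\Pi\|\leqslant2e^{-\beta n/8}+\|P^{\lceil\beta n/2\rceil}(w,\cdot)-\Pi\|.$$

By Step 6 with $A=2/\beta$ and the concavity of $R$, the right-hand side is $O(e^{-R(n)})$ for almost all $w$. □

Theorems 3.1, 3.2, 3.4, 4.1 and 4.3 together settle all the stretched exponential rates, including the critical ones.

**Corollary 4.4.** *Let $\pi$ satisfy (1), and let $0<\theta<1$ and $c>0$. Consider the chains with target $\pi$, auxiliary variables allowed, that are driven by some finite measure.*

(i) *Some such chain converges at rate $\exp(-cn^\theta)$ if and only if $\theta<2/3$.*

(ii) *Some such chain that is reversible, or is driven by a unimodal measure, converges at this rate if and only if $\theta<1/2$.*

The two conditions in (5) do not match on the logarithmic scale. A rate function $R(n)\asymp n^{2/3}(\log n)^{-a}$ is attainable for $a>2/3$ and unattainable for $a\leqslant1/3$, and we have not decided the remaining range. Nor have we determined whether the auxiliary variable in Theorem 4.3 can be dispensed with. In the classes of part (ii) there is no gap: $R(n)\asymp n^{1/2}(\log n)^{-a}$ is attainable exactly for $a>1/2$.

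## 5. Applications to Markov chain Monte Carlo

The chain of Theorem 4.3 is not meant as a practical sampler. Many algorithms in use fall under Section 3 instead.

Metropolis–Hastings algorithms with a fixed increment law $Q$, symmetric or not, are reversible and driven by $Q$. This includes random-scan updates of single coordinates by random walk proposals, since Theorem 3.1 does not require $Q$ to have a density. Their pseudo-marginal versions (Andrieu and Roberts 2009) are reversible on an extended space and are still driven by $Q$.

The multiple-try algorithm of Liu *et al.* (2000), with a fixed number $N$ of increments drawn from $Q$, is reversible and driven by $NQ$. The Barker proposal of Livingstone and Zanella (2022) uses the gradient of $\log\pi$ to choose the signs of independent symmetric coordinate increments with joint law $Q$. The resulting Metropolis–Hastings chain is driven by $2^dQ$.

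The guided walk of Gustafson (1998) on $\mathbb R$ is not reversible. It proposes the increment $M_n|Z|$, where $M_n=\pm1$ is a stored direction and $Z$ has a symmetric law $Q$. It is driven by $2Q$, so Theorem 3.2 applies when $Q$ is unimodal.

**Proposition 5.1.** *Assume (1). Suppose that one of the algorithms above is irreducible and aperiodic and converges at rate $e^{-R}$, with $Q$ unimodal in the case of the guided walk. Then $\sum R(n)^2/n^2<\infty$, and the symmetric random walk Metropolis algorithm with a suitable unimodal proposal also converges at rate $e^{-R}$. In particular, none of these algorithms converges at rate $e^{-c\sqrt n}$ for any $c>0$.*

*Proof.* Apply Theorem 3.1 or Theorem 3.2, and then Theorem 3.4. □

Liu *et al.* (2026) suggest that heavy-tailed increments should accelerate the guided walk. Proposition 5.1 shows that, for unimodal increments, the rates obtainable in this way are already obtainable by the Metropolis algorithm. The proposition does not cover algorithms whose proposal scale grows without bound with the position (Livingstone 2021) or that first transform the target (Johnson and Geyer 2012). These need not satisfy (2), and they can be geometrically ergodic for polynomial targets.
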